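\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{main}{Theorem}
\renewcommand\themain{\Alph{main}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\K{\mathbb{K}}
\newcommand\tree{\mathbb{T}}
\newcommand\mc[1]{\mathcal{#1}}
\DeclareMathOperator\Ran{Ran}
\DeclareMathOperator\Span{span}

\title{Butcher series and generic controllability\\ of reaction--diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reaction--diffusion systems with a real analytic reaction term and any number of controls, acting on an arbitrary nonempty open set. When the diffusion coefficients are equal, and more generally under an explicit algebraic hypothesis, we determine all the nearby states which can be steered exactly onto a generic free trajectory. They are the nearby points of an affine space computed from the derivatives of the reaction term, and the control is a convergent sum over planar trees. For equal diffusion coefficients we also prove that a whole neighbourhood of the equilibrium $0$ can be steered to one common state if and only if Butcher's elementary differentials span all directions. We assume no parity, no cascade structure, and no controllability of the linearization at the equilibrium.
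\end{abstract}

\section*{Introduction}

J. C. Butcher \cite{Bu} expanded solutions of differential equations in elementary differentials, which are indexed by trees. D. Harrivel \cite{Ha} used such expansions to construct controls for ordinary differential equations whose linear part satisfies the Kalman condition. He suggested that trees should also be useful for partial differential equations, and when the linear part is not controllable. We study these two questions together, for reaction--diffusion systems with fewer controls than equations.

For linear parabolic systems with constant coefficients, null controllability is characterized by a Kalman condition \cite{ABDG}; see \cite{ALL} for time-dependent coefficients. Linearizing a nonlinear system along a trajectory produces coefficients which depend on both time and space. The results available then rely on special structures, such as cascades \cite{GT}, star-like and tree-like couplings \cite{LM}, or a single uncontrolled equation \cite{DL}. Reversible chemical reactions were treated near constant states in \cite{LB}, and several cascades with power couplings and uncontrollable linearization in \cite{CGR,CG,LT}. In finite dimension, E. Sontag \cite{So} and J.-M. Coron \cite{Co} showed that a Lie algebra rank condition makes the linearization along generic controlled trajectories controllable. We obtain criteria of this kind for reaction--diffusion systems. They involve linear subspaces instead of Lie brackets.

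\medskip
Let $\Omega\subset\R^N$, $N\ge1$, be a smooth bounded connected open set, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$. Let $D=\mathrm{diag}(d_1,\dots,d_n)$ with $d_i>0$, let $B$ be an $n\times m$ matrix, and let $f:\R^n\to\R^n$ be real analytic. We study
\begin{equation}\label{P}\tag{$\mc P$}
\left\{\begin{array}{l}
\partial_ty=D\Delta y+f(y)+1_\omega Bv\quad\text{in }(0,T)\times\Omega,\\
y(0)=y^0\in L^\infty(\Omega;\R^n),
\end{array}\right.
\end{equation}
with the homogeneous Dirichlet condition on all components, or the homogeneous Neumann condition on all components. Controls and solutions are bounded. A solution is \emph{free} if $v=0$. We write $\mc O_T\subset L^\infty$ for the open set of data whose free solution exists on $[0,T]$. Let $(w_j)$ be an orthonormal basis of eigenfunctions of $-\Delta$, with eigenvalues $\mu_j$, and let $(e_i)$ be the canonical basis of $\R^n$.

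Define $U$ as the smallest subspace of $\R^n$ which contains $\Ran B$ and satisfies, for all $p\in\R^n$ and all $i$,
\begin{align}
u\in U\text{ and }Du\in U&\ \Longrightarrow\ f'(p)u\in U,\label{R1}\tag{R1}\\
u\in U&\ \Longrightarrow\ f''(p)\bigl(e_i,(d_i+D)^{-1}u\bigr)\in U.\label{R2}\tag{R2}
\end{align}
Put $A=f'(0)$ and $K_\mu(W)=\sum_{l<n}(A-\mu D)^lW$ for any subspace $W$. Set
\[
V=\sum_{\mu\in\R}K_\mu(U),\qquad
\mc V=\Bigl\{z\in L^2(\Omega;\R^n):\ \int_\Omega z\,w_j\in K_{\mu_j}(U)\text{ for all }j\Bigr\}.
\]
Our hypothesis is
\begin{equation}\label{H}\tag{H}
(f'(p)-A)V\subset U\quad\text{for all }p\in\R^n.
\end{equation}
It holds if $f''$ takes its values in $U$. It also holds if $DU\subset U$: then \eqref{R1} gives $V=U$ and $\mc V=L^2(\Omega;U)$. In particular \emph{\eqref{H} always holds when $d_1=\dots=d_n$}. In that case $U$ is the smallest subspace containing $\Ran B$ and invariant under all the matrices $f'(p)$.

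Let $\tree$ be the set of planar rooted trees whose internal vertices have at least two children.

\begin{main}\label{A}
Assume \eqref{H}.
\begin{enumerate}
\item If two solutions of \eqref{P}, with arbitrary controls, coincide at time $T$, then their initial data differ by an element of $\mc V$.
\item There is a relatively closed, nowhere dense set $\mc S\subset\mc O_T$ of infinite codimension with the following property. Let $\bar y$ be a free solution with $\bar y(0)\notin\mc S$. Then every $y^0\in\bar y(0)+\mc V$ close enough to $\bar y(0)$ in $L^\infty$ is steered to $\bar y(T)$ by a control $v=\sum_{b\in\tree}v(b)$. The series converges normally in $L^\infty$, and $\|v\|_\infty\le C(\bar y)\|y^0-\bar y(0)\|_\infty$.
\end{enumerate}
\end{main}

Infinite codimension means that, for every $L$, the set is covered by countably many smooth submanifolds of codimension $L$.

Under \eqref{H} we thus have an alternative. If $K_{\mu_j}(U)=\R^n$ for all $j$, the system is locally exactly controllable to generic free trajectories. Otherwise it is locally exactly controllable to no trajectory. For equal diffusion coefficients the criterion reads: \emph{no proper subspace containing $\Ran B$ is invariant under all the Jacobian matrices of $f$}. For linear $f$ it is the condition of \cite{ABDG}.

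\medskip
An equilibrium may belong to $\mc S$, so it needs a separate study. Suppose that $f(0)=0$. Write $\circ$ for the tree with one vertex, and $[b_1,\dots,b_r]$ for the tree whose root carries the subtrees $b_1,\dots,b_r$. Define spaces of elementary differentials by
\[
E(\circ)=K_0(\Ran B),\qquad
E([b_1,\dots,b_r])=K_0\bigl(\Span f^{(r)}(0)(E(b_1),\dots,E(b_r))\bigr).
\]
Kalman's condition is $E(\circ)=\R^n$. We replace it by
\begin{equation}\label{K}\tag{K}
\sum_{b\in\tree}E(b)=\R^n.
\end{equation}

\begin{main}\label{B}
Assume that $d_1=\dots=d_n$ and $f(0)=0$. If \eqref{K} holds, then for every $\varepsilon>0$ there are $\delta>0$ and a state $y^1$, with $\|y^1\|_\infty\le\varepsilon$, such that every $y^0$ with $\|y^0\|_\infty\le\delta$ is steered exactly to $y^1$ at time $T$ by a control with $\|v\|_\infty\le\varepsilon$. If \eqref{K} fails, no neighbourhood of $0$ can be steered to a common state at time $T$.
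\end{main}

\begin{remark}\leavevmode
\begin{itemize}
\item Both theorems are false without diffusion. For $f=(0,y_1,y_1y_2)$ and $B=e_1$, condition \eqref{K} holds and $U=\R^3$, although the ordinary differential equation conserves $y_3-y_2^2/2$ for every control.
\item In general one can take neither $\mc S=\emptyset$ nor $y^1=0$. For $f=(0,y_1^2)$ and $B=e_1$, condition \eqref{K} holds, but a positive $y_2^0$ cannot be steered to $0$.
\item For arbitrary diffusion coefficients, Theorem~\ref{A} covers Lotka--Volterra systems and single chemical reactions in which a controlled species affects the rate (Examples~\ref{LV} and~\ref{chem}). We do not settle the case where \eqref{H} fails. Example~\ref{counter} shows that nonlinear obstructions then appear.
\end{itemize}
\end{remark}

The main step is algebraic. The state solves a forward parabolic equation and the adjoint state $\varphi$ a backward one. We deduce from this that, along a generic trajectory, a relation $Z(y)\cdot\varphi=0$ can be differentiated \emph{with respect to $y$}. A similar comparison of highest derivatives limits the conservation laws of scalar parabolic equations \cite{BG}. The idea of recovering unobserved components by differentiation and elimination comes from Gromov \cite[\S2.3.8]{Gr} and Coron--Lissy \cite{CL}. Gromov's theorem on generic operators does not apply here, because the coefficients $f'(\bar y)$ are constrained by the fixed map $f$ and by the equation.

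Besides standard parabolic regularity and smooth dependence on the data, we use two classical results.
\begin{itemize}
\item[(F1)] \emph{Forward and backward uniqueness} \cite{BT}. Let $\mathsf L\ge0$ be self-adjoint on a Hilbert space. Let $\zeta$ be continuous on $[0,T]$, with $\zeta'$ and $\mathsf L\zeta$ in $L^2_{\rm loc}((0,T])$ and $\|\zeta'+\mathsf L\zeta\|\le C\|\zeta\|$. If $\zeta$ vanishes at one time, it vanishes at all times.
\item[(F2)] \emph{Observation of all components} \cite{FI,FG}. Let $\tilde D$ be positive diagonal and let $\omega_0\subset\Omega$ be a ball. Let $\Psi$ be smooth on $[a,b]\times\overline\Omega$, $b-a\le1$, and satisfy the boundary condition and $|\partial_t\Psi+\tilde D\Delta\Psi|\le C_0|\Psi|$. Then
\[
\|\Psi(a)\|_{L^2(\Omega)}\le e^{C/(b-a)}\|\Psi\|_{L^2((a,b)\times\omega_0)},
\]
with $C=C(\Omega,\omega_0,\tilde D,C_0)$. This follows by adding the scalar Carleman inequalities for the components.
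\end{itemize}

Section~1 proves that different trees make independent contributions to a solution; this is needed only for Theorem~\ref{B}. Section~2 contains the algebraic study of the adjoint problem. Section~3 constructs the control and proves both theorems.

\section{Planar trees}

\begin{notation}
For $b\in\tree$, let $\ell(b)$ be the number of leaves and $\nu(b)$ the number of vertices. We have $\nu(b)<2\ell(b)$. There are at most $4^{\nu-1}$ planar trees with $\nu$ vertices, so at most $16^\ell$ elements of $\tree$ have $\ell$ leaves.
\end{notation}

If $f(0)=0$, the space $E=\sum_bE(b)$ is the smallest subspace which contains $\Ran B$ and is stable under all the multilinear maps $f^{(r)}(0)$, $r\ge1$. By analyticity, $f(E)\subset E$.

Let $I$ be a finite nonempty set. To each $j\in I$ attach a variable $k_j=(s_j,\xi_j)\in\C\times\C^N$. For $S\subset I$ put
\[
k_S=(s_S,\xi_S)=\sum_{j\in S}k_j,\qquad \sigma_S=s_S-\xi_S^2,
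\]
where $\xi^2$ is the sum of the squares of the coordinates of $\xi$.

\begin{definition}
A family $\mc L$ of nonempty proper subsets of $I$ is \emph{nested} if any two members are disjoint or comparable. A \emph{monomial on $I$} is a product
\[
\prod_{S\in\mc L}(\sigma_S-\lambda_S)^{-h_S},
\]
with $\mc L$ nested (possibly empty), $\lambda_S\in\C$, and integers $h_S\ge1$.
\end{definition}

A tree with leaves labelled by $I$ gives a nested family: take the sets of leaves carried by its non-root vertices. This family determines the labelled tree up to the order of the children.

\begin{lemma}\label{indep}
For every $k_0=(s_0,\xi_0)\in\C^{1+N}$, the monomials on $I$ are linearly independent as rational functions on the affine space $\{k_I=k_0\}$.
\end{lemma}

\begin{proof}
We use induction on $|I|$. If $|I|=1$, the only monomial is $1$. Suppose that $|I|\ge2$ and that there is a nontrivial relation. Choose $S$ maximal among the sets which occur in it. Choose a factor $(\sigma_S-\lambda)^{-h}$ which occurs, with $h$ maximal for this $S$ and $\lambda$.

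On the hypersurface $X=\{\sigma_S=\lambda\}$, which is a graph, no other factor $\sigma_{S'}-\lambda'$ vanishes identically. This is clear for $S'=S$. If $S'\neq S,S^c$, the variable $s_{S'}$ is independent of $s_S$ and $s_I$. Finally, on $X$,
\begin{equation}\label{compl}
\sigma_{S^c}=s_0-\lambda-\xi_S^2-(\xi_0-\xi_S)^2
\end{equation}
is not constant.

Multiply the relation by $(\sigma_S-\lambda)^h$ and restrict it to $X$. Only the monomials containing the chosen factor survive. Since $S$ is maximal, each becomes $\mathfrak m'\mathfrak m''g(\sigma_{S^c})$, where $\mathfrak m'$ and $\mathfrak m''$ are monomials on $S$ and $S^c$, and $g(\sigma)$ is $1$ or $(\sigma-\lambda')^{-h'}$.

Fixing $\xi_S$ fixes both $k_S$ and $k_{S^c}$. By induction, the combination of the $g(\sigma_{S^c})$ which multiplies each product $\mathfrak m'\mathfrak m''$ vanishes. The functions $g$ are linearly independent and \eqref{compl} takes infinitely many values. Hence all the surviving coefficients vanish, a contradiction.
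\end{proof}

\subsection{Application: solutions starting from rest}

\begin{notation}
Introduce variables $y_\alpha=(y_{i,\alpha})_{i\le n}$, $\alpha\in\mathbb N^N$, standing for the space derivatives of $y$. Let $\mc A$ be the ring of polynomials in the $y_{i,\alpha}$, $|\alpha|\ge1$, whose coefficients are real analytic functions of $y=y_0\in\R^n$. It is an integral domain. For $\Theta\in\mc A$ and a smooth function $y(t,x)$, we write $\Theta[y]$ for the result of substituting $\partial_x^\alpha y$ for $y_\alpha$.
\end{notation}

\begin{theorem}\label{rest}
Assume $D=\mathrm{Id}$, $f(0)=0$ and \eqref{K}. Let $\Theta\in\mc A\setminus\{0\}$ and $x_0\in\omega$. There are smooth controls, compactly supported in $[0,T]\times\omega$ and arbitrarily small in $L^\infty$, for which the solution with $y^0=0$ satisfies $\Theta[y](t_0,x_0)\ne0$ at some $t_0\in[0,T/2]$.
\end{theorem}

\begin{proof}
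Take $x_0=0$, and suppose that $\Theta[y](\cdot,0)=0$ on $[0,T/2]$ for all sufficiently small such controls. Then $\Theta(0)=0$. Let $k\ge1$ be the order of vanishing of $\Theta$ at $0$. Denote by $\Theta_r(\eta_1,u_1;\dots;\eta_r,u_r)$ the $r$-th differential of $\Theta$ at $0$, applied to the jets at $x=0$ of the functions $e^{\eta_i\cdot x}u_i$. These jets span every finite jet space, so $\Theta_k\not\equiv0$.

\textbf{A rational identity.} Fix a finite set $I$, vectors $\beta_j\in\R^m$ and real $k_j$, $j\in I$. Use the control $\theta(x)\sum_j\epsilon_je^{s_jt+\xi_j\cdot x}\beta_j$, where $\theta\in C_c^\infty(\omega)$ equals $1$ near $0$. For $\emptyset\ne S\subset I$, let $y_S$ be the mixed derivative of $y$ in the $\epsilon_j$, $j\in S$, at $\epsilon=0$. The equation and the zero initial datum determine the Taylor series of $y_S$ at $(0,0)$. It is that of $e^{\xi_S\cdot x}Y_S(t)$, where $Y_S(0)=0$ and
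\[
Y_S'-(\xi_S^2+A)Y_S=
\begin{cases}
e^{s_jt}B\beta_j&\text{if }S=\{j\},\\
\sum_\pi f^{(|\pi|)}(0)\bigl((Y_{S'})_{S'\in\pi}\bigr)&\text{if }|S|\ge2.
\end{cases}
\]
Here $\pi$ runs over the partitions of $S$ into at least two blocks. Differentiating $\Theta[y]=0$ in all the $\epsilon_j$ gives
\[
\sum_\pi\Theta_{|\pi|}\bigl((\xi_S,Y_S(t))_{S\in\pi}\bigr)=0,
\]
where $\pi$ now runs over all the partitions of $I$. This holds for all $t$, since the left side is entire and has zero Taylor series.

Define rational functions by
\begin{equation}\label{J}
J_{\{j\}}=(\sigma_{\{j\}}-A)^{-1}B\beta_j,\qquad
J_S=(\sigma_S-A)^{-1}\sum_{|\pi|\ge2}f^{(|\pi|)}(0)\bigl((J_{S'})_{S'\in\pi}\bigr).
\end{equation}
For generic $(s_j)$, induction shows that $Y_S-e^{s_St}J_S$ is a combination of functions $t^le^{(s_{S'}+c)t}$, with $S'\subsetneq S$ and $c$ in a finite set independent of $(s_j)$. Taking the coefficient of $e^{s_It}$, we obtain
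\begin{equation}\label{rat}
\sum_\pi\Theta_{|\pi|}\bigl((\xi_S,J_S)_{S\in\pi}\bigr)=0.
\end{equation}
This identity of rational functions extends to complex $k_j$.

\textbf{Expansion over trees.} Write $(\sigma-A)^{-1}=\sum_{\lambda,h}(\sigma-\lambda)^{-h}A_{\lambda,h}$. The matrices $A_{\lambda,h}$ span $\C[A]$. Iterating \eqref{J} gives
\begin{equation}\label{Jexp}
J_S=\sum_{\lambda,h,\mathfrak m}(\sigma_S-\lambda)^{-h}\,\mathfrak m\;u(\lambda,h,\mathfrak m),
\end{equation}
where $\mathfrak m$ runs over distinct monomials on $S$. Each vector $u(\lambda,h,\mathfrak m)$ is the elementary differential of one labelled tree: its leaves carry the $B\beta_j$, its internal vertices carry derivatives of $f$ at $0$, and a matrix $A_{\lambda',h'}$ is applied after each vertex.

The complex span of these vectors, for all $S$ and $(\beta_j)$, contains every $E(b)$. By \eqref{K} it is $\C^n$. So there are $k$ such vectors for which $\Theta_k(\eta_1,u_1;\dots;\eta_k,u_k)$ is a nonzero polynomial in $\eta$. Realize them on disjoint sets $S_1,\dots,S_k$. Put $I=\bigcup S_i$ and $\pi_0=\{S_1,\dots,S_k\}$.

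\textbf{Residues.} Expand the term $\pi=\pi_0$ of \eqref{rat} by \eqref{Jexp}. Among the resulting terms whose polynomial coefficient $\Theta_k$ is nonzero, choose one with $h_1+\dots+h_k$ maximal, and let $\lambda_1,\dots,\lambda_k$ be its poles.

On $X=\{\sigma_{S_i}=\lambda_i,\ i\le k\}$, no other factor $\sigma_S-\lambda$ vanishes identically. If $S$ is not a union of blocks of $\pi_0$, then $s_S$ is independent of the $s_{S_i}$. If $S$ is a union of at least two blocks, then $\sigma_S=\sum_{S_i\subset S}(\lambda_i+\xi_{S_i}^2)-\xi_S^2$ is not constant.

Near a generic point of $X$, take the $\sigma_{S_i}$ as $k$ of the coordinates. Multiply \eqref{rat} by $\prod_i(\sigma_{S_i}-\lambda_i)^{h_i-1}$ and take the residue in each of these coordinates. Partitions with fewer than $k$ blocks do not contribute, by the definition of $k$. If $|\pi|\ge k$ and $\pi\ne\pi_0$, some $S_i$ lies in no block of $\pi$. The corresponding term has no pole in $\sigma_{S_i}$ and does not contribute either. By maximality of $\sum h_i$, what remains is
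\[
\sum_{\mathfrak m_1,\dots,\mathfrak m_k}\Theta_k\bigl((\xi_{S_i},u(\lambda_i,h_i,\mathfrak m_i))_{i\le k}\bigr)\,\mathfrak m_1\cdots\mathfrak m_k=0\quad\text{on }X.
\]
Fix the $\xi_{S_i}$, and thereby the $k_{S_i}$. Lemma~\ref{indep}, applied to each $S_i$, shows that all the coefficients vanish. This contradicts our choice.
\end{proof}

\section{The adjoint problem}

In this section $D$ is any positive diagonal matrix, and \eqref{H} is not needed. Consider a free solution together with an adjoint state:
\begin{equation}\label{adj}\tag{$\mc P'$}
\partial_ty=D\Delta y+f(y),\qquad -\partial_t\varphi=D\Delta\varphi+f'(y)^*\varphi.
\end{equation}

\begin{theorem}\label{alg}
There is $\Theta\in\mc A\setminus\{0\}$ with the following property. For each $u\in U$ there are finitely many $c_{j,\beta}\in\mc A^m$ such that every smooth local solution of \eqref{adj} satisfies
\begin{equation}\label{solv}
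\Theta[y]\;u\cdot\varphi=\sum_{j,\beta}c_{j,\beta}[y]\cdot\partial_t^j\partial_x^\beta B^*\varphi.
\end{equation}
\end{theorem}

\begin{notation}
Let $\K$ be the field of fractions of $\mc A$. Let $\mc E$ be the $\K$-vector space with basis the symbols $\varphi_{i,\alpha}$, and $\mc E_k$ the span of those with $|\alpha|\le k$. The total derivatives $\partial_{x_l}$ and $\partial_t$ act on $\K$ and $\mc E$ by the chain and Leibniz rules. The derivative $\partial_{x_l}$ shifts the multi-index, and
\[
\partial_ty_\alpha=\partial_x^\alpha\bigl(D\Delta y+f(y)\bigr),\qquad
\partial_t\varphi_\alpha=-\partial_x^\alpha\bigl(D\Delta\varphi+f'(y)^*\varphi\bigr).
\]
These total derivatives commute. The partial derivatives $\partial/\partial y_{i,\alpha}$ act on the coefficients of an element of $\mc E$. We say that $\Phi\in\mc E$ has \emph{order at most $k$} if it involves only variables $y_\alpha$ and $\varphi_\alpha$ with $|\alpha|\le k$.
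\end{notation}

\begin{lemma}\label{key}
Let $\Phi\in\mc E$ have order at most $k$, and let $\mc N$ be the $\K$-span of its total derivatives $\partial_t^j\partial_x^\beta\Phi$. Then $\partial\Phi/\partial y_{i,\alpha}\in\mc N$ for all $i$ and all $|\alpha|=k$.
\end{lemma}

\begin{proof}
Let $\mc N_w$ be the $\K$-span of the $\partial_t^j\partial_x^\beta\Phi$ with $2j+|\beta|\le w$. By the Leibniz rule, $\partial_{x_l}\mc N_w\subset\mc N_{w+1}$.

\textbf{An equation for $\Phi$.} Identify $\bigoplus_j\mc E_j/\mc E_{j-1}$ with $\K[\xi]^n$, so that $\partial_{x_l}$ acts as multiplication by $\xi_l$. The leading parts of the elements of $\mc N$ span a graded $\K[\xi]$-submodule. By Hilbert's basis theorem, it is generated by the leading parts of finitely many elements $\Phi_1,\dots,\Phi_s$ of $\mc N$. These all lie in some $\mc N_c$.

The part of degree $j$ of an element of $\mc N\cap\mc E_j$ can be removed by subtracting a $\K$-linear combination of elements $\partial_x^\beta\Phi_l\in\mc E_j$ with $|\beta|\le j$. Induction on $j$ gives
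\begin{equation}\label{AR}
\mc N\cap\mc E_j\subset\mc N_{j+c}\quad\text{for all }j\ge0.
\end{equation}

Put $P=\prod_{l=1}^n(\partial_t+d_l\Delta)$. On $\K[\xi]^n$, the operator $\partial_t+d_l\Delta$ has degree two and acts as $\xi^2(d_l-D)$. Since $\prod_l(d_l-D)=0$, we have $P\mc E_j\subset\mc E_{j+2n-1}$. Fix $r>k+c$. By \eqref{AR},
\[
P^r\Phi\in\mc N_{k+(2n-1)r+c}\subset\mc N_{2nr-1}.
\]
Thus there is an identity in $\mc E$ of the form
\begin{equation}\label{rel}
P^r\Phi=\sum_{2j+|\beta|<2nr}a_{j,\beta}\,\partial_t^j\partial_x^\beta\Phi,\qquad a_{j,\beta}\in\K.
\end{equation}

\textbf{Differentiation in $y$.} For $\Psi$ of order at most $q$, define a polynomial in $\eta=(\eta_1,\dots,\eta_N)$ by
\[
\Sigma_i^q(\Psi)=\sum_{|\alpha|=q}\frac{\partial\Psi}{\partial y_{i,\alpha}}\,\eta^\alpha\in\mc E[\eta].
\]
The elements $\partial_{x_l}\Psi$ and $\partial_t\Psi$ have order at most $q+1$ and $q+2$. In $\partial_t\Psi$, the variables $y_\alpha$ with $|\alpha|=q+2$ come only from the term $D\Delta y$ of the equation. The chain rule therefore gives
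\begin{equation}\label{symb}
\Sigma_i^{q+1}(\partial_{x_l}\Psi)=\eta_l\,\Sigma_i^q(\Psi),\qquad
\Sigma_i^{q+2}(\partial_t\Psi)=d_i\eta^2\,\Sigma_i^q(\Psi).
\end{equation}

Differentiate \eqref{rel} with respect to $y_{i,\alpha}$, where $|\alpha|=k+2nr$. The elements $\partial_t^j\partial_x^\beta\Phi$ on the right do not involve this variable. Only the coefficients $a_{j,\beta}$ are differentiated, so the result belongs to $\mc N$. Using \eqref{symb} on the left, we find
\[
\Bigl(\prod_{l=1}^n(d_i+d_l)\eta^2\Bigr)^r\,\Sigma_i^k(\Phi)\in\mc N[\eta].
\]
The first factor is a nonzero polynomial, because $d_i+d_l>0$. Multiplication by it is injective on $(\mc E/\mc N)[\eta]$. Hence $\Sigma_i^k(\Phi)\in\mc N[\eta]$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{alg})]
Let $\mc M$ be the $\K$-span of all the total derivatives of the components of $B^*\varphi$. It is stable under total derivatives. We first show that, for every real analytic map $Z:\R^n\to\R^n$,
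\begin{equation}\label{freeze}
Z(y)\cdot\varphi\in\mc M\ \Longrightarrow\ Z(p)\cdot\varphi\in\mc M\quad\text{for every fixed }p\in\R^n.
\end{equation}
Repeated use of Lemma~\ref{key} with $k=0$ gives $\partial_y^\gamma Z(y)\cdot\varphi\in\mc M$ for all $\gamma$. Let $W$ be the span of the values of $Z$. The maps $\partial_y^\gamma Z$ take values in $W$, and by analyticity their values at $0$ span $W$. So $\dim W$ of these maps are linearly independent over $\K$. Their $\K$-span contains the constant vectors of $W$, which proves \eqref{freeze}.

Now let $U'=\{u\in\R^n:u\cdot\varphi\in\mc M\}$. This subspace contains $\Ran B$. If $u$ and $Du$ lie in $U'$, then
\[
f'(y)u\cdot\varphi=-\partial_t(u\cdot\varphi)-\Delta(Du\cdot\varphi)\in\mc M.
\]
By \eqref{freeze}, $U'$ satisfies \eqref{R1}.

Next let $u\in U'$, and put $P_j=\prod_{l\ne j}(\partial_t+d_l\Delta)$. Then
\[
\Phi=-P(u\cdot\varphi)=\sum_ju_jP_j\bigl(f'(y)e_j\cdot\varphi\bigr)
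\]
belongs to $\mc M$ and has order at most $2n-2$. By \eqref{symb},
\[
\Sigma_i^{2n-2}(\Phi)=(\eta^2)^{n-1}\prod_l(d_i+d_l)\;f''(y)\bigl(e_i,(d_i+D)^{-1}u\bigr)\cdot\varphi.
\]
Lemma~\ref{key} and \eqref{freeze} show that $U'$ satisfies \eqref{R2}.

Hence $U\subset U'$. For $u$ in a basis of $U$, write $u\cdot\varphi$ as a combination of total derivatives of $B^*\varphi$. Let $\Theta$ be a common denominator of the coefficients. Evaluating on a solution of \eqref{adj} gives \eqref{solv}.
\end{proof}

\subsection{Application: regular trajectories}

From now on $\Theta$ is the element given by Theorem~\ref{alg}. Free solutions are smooth on $(0,T]\times\overline\Omega$.

\begin{definition}
A free solution $\bar y$ is \emph{regular} if $\Theta[\bar y]\ne0$ at some point of $(0,T)\times\omega$. We denote by $\mc S\subset\mc O_T$ the set of data whose free solution is not regular.
\end{definition}

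\begin{theorem}\label{gen}
The set $\mc S$ is closed in $\mc O_T$, nowhere dense and of infinite codimension.
\end{theorem}

\begin{proof}
Regularity is an open condition. Fix $t_0\in(0,T)$, distinct points $x_1,\dots,x_L\in\omega$, and $k$ such that $\Theta$ depends only on the $k$-jet. Consider the smooth map $\mc J$ which sends $\bar y(0)\in\mc O_T$ to the $k$-jets of $\bar y(t_0,\cdot)$ at these points. We claim that it is a submersion.

Let $S(t,s)$ be the evolution operator of $\partial_tz=D\Delta z+f'(\bar y)z$. If $d\mc J$ is not onto, there is a nonzero distribution $\psi$, supported at the $x_l$, with $\langle\psi,S(t_0,0)z\rangle=0$ for all $z\in L^\infty$. By density this holds for all $z\in L^2$.

For $0<s<t_0$, the adjoint of $S(s,0)$ is injective by (F1), so $S(s,0)$ has dense range in $L^2$. Moreover $S(t_0,s)$ is continuous from $L^2$ to $C^k$. Hence $\langle\psi,S(t_0,s)z\rangle=0$ for all $z\in L^2$. For $z\in C_c^\infty(\Omega)$ we have $S(t_0,s)z\to z$ in $C^k_{\rm loc}(\Omega)$ as $s\to t_0$. Thus $\psi=0$, and the claim follows.

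The zero set $Z_\Theta$ of the nonzero analytic function $\Theta$ has empty interior. It is covered by countably many smooth hypersurfaces, since at each of its points some derivative of $\Theta$ vanishes and has nonzero gradient. The theorem follows from $\mc S\subset\mc J^{-1}(Z_\Theta^L)$.
\end{proof}

\section{Application to control theory}

We assume \eqref{H} until the examples. Note that $L^2(\Omega;U)\subset\mc V\subset L^2(\Omega;V)$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $\mc V$.

\begin{lemma}\label{inv}
Let $R(t,x)$ be a bounded matrix function with $RV\subset U$. Let $g\in L^2((0,T)\times\Omega;U)$, and let $z$ solve $\partial_tz=(D\Delta+A+R)z+g$. If $z(t)\in\mc V$ for one $t\in[0,T]$, then this holds for all $t$.
\end{lemma}

\begin{proof}
The projection $Q=1-\Pi$ acts on the $j$-th mode as the orthogonal projection $Q_j$ onto $K_{\mu_j}(U)^\perp$. Since $K_{\mu_j}(U)$ is invariant under $A-\mu_jD$, we have $Q(D\Delta+A)\Pi z=0$. Also $Qg=0$ and $QR\Pi z=0$. So $\zeta=Qz$ satisfies
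\[
\zeta'+\mathsf L\zeta=Q(A+R)\zeta,\qquad \mathsf L=\bigoplus_j\mu_jQ_jDQ_j.
\]
The operator $\mathsf L$ is nonnegative and self-adjoint on $\mc V^\perp$, and (F1) applies.
\end{proof}

Theorem~\ref{alg} gives access to the components of $\varphi$ along $U$. The other components cannot in general be recovered locally. We get around this with time derivatives of $\varphi$, which preserve the boundary condition.

\begin{theorem}\label{obs}
Assume \eqref{H} and let $\bar y$ be regular. There are an interval $[t_1,t_2]\subset(0,T)$ and a constant $C$ such that, whenever $[a,a+\tau]\subset[t_1,t_2]$ and $\tau>0$, every adjoint state along $\bar y$ with $\varphi(a+\tau)\in L^2$ satisfies
\begin{equation}\label{obsin}
\|\Pi\varphi(a)\|_{L^2(\Omega)}\le e^{C/\tau}\|B^*\varphi\|_{L^1((a,a+\tau)\times\omega)}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $t_1<t_2\le t_1+1$ and a ball $\omega_0\Subset\omega$ such that $\Theta[\bar y]$ does not vanish on $[t_1,t_2]\times\overline{\omega_0}$. Put $R=f'(\bar y)-A$. This matrix is smooth on $[t_1,t_2]\times\overline\Omega$, and $RV\subset U$. Let $\chi(t,x)$ be the orthogonal projection of $\varphi(t,x)$ onto $U$. The constants below do not depend on $a$, $\tau$ or $\varphi$.

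\textbf{A closed system containing $\chi$.} Put $G(\sigma)=(\sigma+A)D^{-1}$. Let $M\subset\R[\sigma]^n$ be the $\R[\sigma]$-module generated by the $G^ju$, with $j\ge0$ and $u\in U$. For real $\sigma$ and large real $\mu$,
\[
\sum_{j\ge0}\mu^{-j-1}D^{-1}G(\sigma)^ju=(\mu D-\sigma-A)^{-1}u\in K_\mu(U)\subset V.
\]
Hence every $q=\sum q_l\sigma^l\in M$ satisfies $D^{-1}q_l\in V$, and so $RD^{-1}q_l\in U$. Set $\psi_q=\sum_lq_l\cdot\partial_t^l\varphi$. The adjoint equation gives
\begin{equation}\label{psi}
\Delta\psi_q=-\psi_{Gq}-\sum_l\partial_t^l\bigl(RD^{-1}q_l\cdot\chi\bigr).
\end{equation}
We also have $\psi_{\sigma q}=\partial_t\psi_q$, and $\psi_u=u\cdot\chi$ for $u\in U$. By induction, each $\psi_q$ is obtained from $\chi$ by a differential operator with smooth coefficients.

Let $M_k$ be the set of elements of $M$ of degree at most $k$, and $\Lambda_k$ the space of their coefficients of $\sigma^k$. Then $\Lambda_k\subset\Lambda_{k+1}$ and $D^{-1}\Lambda_k\subset\Lambda_{k+1}$. Fix $k$ with $\Lambda_{k+1}=\Lambda_k$. The space $\Lambda_k$ is invariant under $D$. So $M_k$ has a basis each of whose elements $q$ satisfies $Dq_k=d_qq_k$ for some $d_q\in\{d_1,\dots,d_n\}$; we allow $q_k=0$. For such $q$ we have $\sigma q-d_qGq\in M_k$, and \eqref{psi} gives
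\[
(\partial_t+d_q\Delta)\psi_q=\psi_{\sigma q-d_qGq}-d_q\sum_{l\le k}\partial_t^l\bigl(RD^{-1}q_l\cdot\chi\bigr).
\]
For $l\le k$, the components of $\partial_t^l\chi$ are functions $\psi_{\sigma^lu}$ with $\sigma^lu\in M_k$. Thus the vector $\Psi=(\psi_q)$, indexed by our basis, satisfies the hypotheses of (F2) on $[a,a+3\tau/4]$.

Let $Q_0=(a+\tau/2,a+3\tau/4)\times\omega_0$. The energy estimate, (F2) and \eqref{solv} give, for a fixed integer $\kappa$,
\begin{equation}\label{step1}
\|\chi\|_{L^2((a,a+\tau/2)\times\Omega)}\le e^{C/\tau}\|\Psi\|_{L^2(Q_0)}\le e^{C'/\tau}\|B^*\varphi\|_{C^\kappa(Q_0)}.
\end{equation}

\textbf{From $\chi$ to $\Pi\varphi$.} Put $A_j=A-\mu_jD$. There are linear maps $L_{j,l}:K_{\mu_j}(U)\to U$ with
\[
\sum_{l<n}A_j^lL_{j,l}=\mathrm{id},\qquad \|L_{j,l}\|\le C(1+\mu_j)^C.
\]
Indeed, the matrix of $(u_l)\mapsto\sum(A-\mu D)^lu_l$ is polynomial in $\mu$. A nonzero minor of maximal size is bounded away from zero for large $\mu$, and Cramer's rule applies there. Only finitely many $j$ remain.

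Let $z^0=\sum z_jw_j\in\mc V$. Take a rescaled bump function $\theta\in C_c^\infty(a+\tau/4,a+\tau/2)$ of integral $1$, and set
\[
g=\sum_jg_jw_j,\qquad g_j(t)=-\sum_{l<n}\partial_t^l\bigl(\theta(t)L_{j,l}e^{(t-a)A_j}z_j\bigr)\in U.
\]
Since $\|e^{tA_j}\|\le Ce^{-c\mu_jt}$ for $0\le t\le1$, we have $|g_j|\le C\tau^{-C}|z_j|$. Let $z$ solve $\partial_tz=(D\Delta+A)z+g$ with $z(a)=z^0$. Integration by parts in Duhamel's formula gives $z(a+\tau/2)=0$.

The solution $z$ stays in $\mc V$, so $g-Rz$ takes its values in $U$. Pairing with $\varphi$ yields
\[
\langle z^0,\varphi(a)\rangle=-\int_a^{a+\tau/2}\!\!\int_\Omega(g-Rz)\cdot\chi.
\]
Consequently
\begin{equation}\label{step2}
\|\Pi\varphi(a)\|_{L^2}\le C\tau^{-C}\|\chi\|_{L^2((a,a+\tau/2)\times\Omega)}.
\end{equation}

\textbf{Removal of the derivatives.} Write $\mathsf n(t)=\|\Pi\varphi(t)\|_{L^2}$. By Lemma~\ref{inv} and duality, the adjoint flow preserves $\mc V^\perp$, and $B^*$ vanishes on $\mc V^\perp$. So $B^*\varphi$ depends only on $\Pi\varphi(a+\tau)$. With $\kappa'=2\kappa+N+1$, parabolic smoothing and the Gagliardo--Nirenberg inequality give
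\begin{gather*}
\|B^*\varphi\|_{C^{\kappa'}(Q_0)}\le C\tau^{-C}\mathsf n(a+\tau),\\
\|B^*\varphi\|_{C^\kappa(Q_0)}\le C\tau^{-C}\|B^*\varphi\|_{L^1(Q_0)}^{1/2}\|B^*\varphi\|_{C^{\kappa'}(Q_0)}^{1/2}.
\end{gather*}
Together with \eqref{step1} and \eqref{step2}, this shows that for every $\epsilon>0$,
\begin{equation}\label{young}
\mathsf n(a)\le\epsilon\,\mathsf n(a+\tau)+\epsilon^{-1}e^{C_1/\tau}\|B^*\varphi\|_{L^1((a,a+\tau)\times\omega)}.
\end{equation}

We conclude by the telescoping argument of \cite{Mi}. Put $\tau_j=\frac\tau3(\frac23)^j$, $a_0=a$, $a_{j+1}=a_j+\tau_j$ and $\gamma_j=e^{-2C_1/\tau_j}$. Apply \eqref{young} on $[a_j,a_{j+1}]$ with $\epsilon=\gamma_j^{1/2}$. Since $\gamma_{j+1}=\gamma_j^{3/2}$, we get
\[
\gamma_j\mathsf n(a_j)-\gamma_{j+1}\mathsf n(a_{j+1})\le\|B^*\varphi\|_{L^1((a_j,a_{j+1})\times\omega)}.
\]
The function $\mathsf n$ is bounded, so summing over $j$ gives \eqref{obsin}.
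\end{proof}

As in \cite{Ha}, we now solve one linear control problem for each tree. The weights in time come from the source term method of Liu, Takahashi and Tucsnak \cite{LTT}.

\begin{theorem}\label{series}
Assume \eqref{H} and let $\bar y$ be regular. There are $\delta,C>0$ with the following property. For every $z^0\in\mc V$ with $\|z^0\|_\infty\le\delta$, there is a family $(v(b))_{b\in\tree}$ such that
\[
\|v(b)\|_\infty\le(C\|z^0\|_\infty)^{\ell(b)},\qquad \sum_b\|v(b)\|_\infty\le32C\|z^0\|_\infty,
\]
and the control $\sum_bv(b)$ steers $\bar y(0)+z^0$ to $\bar y(T)$.
\end{theorem}

\begin{proof}
\textbf{The linear problem.} Consider
\begin{equation}\label{lin}
\partial_tz=D\Delta z+f'(\bar y)z+g+1_\omega Bv,\qquad z(0)=z^0\in\mc V\cap L^\infty,
\end{equation}
where $g$ is bounded with values in $U$. Its solutions stay in $\mc V$ by Lemma~\ref{inv}.

If $g=0$ and $[a,a+\tau]\subset[t_1,t_2]$, any $z(a)\in\mc V$ can be steered to $0$ at time $a+\tau$ with $\|v\|_\infty\le e^{C/\tau}\|z(a)\|_{L^2}$. Indeed, by \eqref{obsin} the linear form $B^*\varphi\mapsto-\langle z(a),\varphi(a)\rangle$ is well defined and bounded for the $L^1$ norm. A Hahn--Banach extension of it is the required control.

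Put $a_0=0$ and $a_j=t_2-(t_2-t_1)(\frac23)^j$ for $j\ge1$. Let $\|\cdot\|_j$ be the $L^\infty$ norm on $(a_j,a_{j+1})\times\Omega$. On each of these intervals use a control, active only in $[t_1,t_2]$, which would steer $z(a_j)$ to $0$ if $g$ were zero. Then $\|z(a_{j+1})\|_\infty\le C\|g\|_j$, and therefore
\[
\|z\|_j+\|v\|_j\le e^{C_2(3/2)^j}\bigl(\|g\|_{j-1}+\|g\|_j\bigr),
\]
where $\|g\|_{-1}$ stands for $\|z^0\|_\infty$. Set
\[
\rho_j=e^{-3C_2(3/2)^j},\qquad \|z\|_X=\sup_j\rho_j^{-1}\|z\|_j,\qquad \|g\|_Y=\sup_j\rho_j^{-2}\|g\|_j.
\]
Since $e^{C_2(3/2)^j}\rho_{j-1}^2=\rho_j$, we have found a solution of \eqref{lin} on $[0,t_2)$ with
\begin{equation}\label{XY}
\|z\|_X+\|v\|_X\le C_3\bigl(\|z^0\|_\infty+\|g\|_Y\bigr),\qquad C_3\ge1.
\end{equation}

\textbf{Convergence of the series.} Put $F_r=f^{(r)}(\bar y)/r!$ for $r\ge2$. As $f$ is analytic and $\bar y$ is bounded, there is $\varkappa\ge1$ with $\|F_r\|\le\varkappa^r$ everywhere. Differentiating \eqref{H} in $p$ shows that $F_r$ maps $V^r$ into $U$. Since $\rho_j\le1$,
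\[
\|F_r(z_1,\dots,z_r)\|_Y\le\varkappa^r\|z_1\|_X\cdots\|z_r\|_X.
\]

Let $(z(\circ),v(\circ))$ be the solution just constructed, for the datum $z^0$ and $g=0$. For $b=[b_1,\dots,b_r]$, let $(z(b),v(b))$ be the solution for the datum $0$ and $g=F_r(z(b_1),\dots,z(b_r))$. This source takes its values in $U$. Induction using \eqref{XY} gives
\[
\|z(b)\|_X+\|v(b)\|_X\le C_3^{\nu(b)}\varkappa^{\nu(b)-1}\|z^0\|_\infty^{\ell(b)}\le(C\|z^0\|_\infty)^{\ell(b)},
\]
with $C=(C_3\varkappa)^2$. Take $\delta=(64C\varkappa)^{-1}$. At most $16^\ell$ trees have $\ell$ leaves, so the sum of these bounds is at most $32C\|z^0\|_\infty\le1/(2\varkappa)$.

\textbf{Verification of the control.} Let $z=\sum_bz(b)$ and $v=\sum_bv(b)$. By absolute convergence, the sources add up to
\[
\sum_{r\ge2}F_r(z,\dots,z)=f(\bar y+z)-f(\bar y)-f'(\bar y)z.
\]
Hence $\bar y+z$ solves \eqref{P} on $[0,t_2)$. Since $\|z\|_X<\infty$, we have $z(t)\to0$ as $t\to t_2$. Extend $z$ and the $v(b)$ by zero up to time $T$.
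\end{proof}

\begin{proof}[Proof (of Theorem~\ref{A})]
The difference $z=y-\tilde y$ of two solutions satisfies the equation of Lemma~\ref{inv}, with
\[
R=\int_0^1\bigl(f'(\tilde y+\theta z)-A\bigr)\,d\theta,\qquad g=1_\omega B(v-\tilde v).
\]
If $z(T)=0$, then $z(0)\in\mc V$. This is part 1. Part 2 follows from Theorems~\ref{gen} and~\ref{series}.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{B})]
After rescaling $x$ we may assume that $D=\mathrm{Id}$. Hypothesis \eqref{H} holds. The space $U$ is invariant under all the $f'(p)$, so it contains $E=\sum_bE(b)$.

Assume \eqref{K}. Then $U=\R^n$ and $\mc V=L^2$. Theorem~\ref{rest} gives an arbitrarily small control $\bar v$ and a time $t_0\le T/2$ such that the solution $\bar y$ starting from $0$ satisfies $\Theta[\bar y](t_0,x_0)\ne0$. Switch the control off at time $t_0$, and put $y^1=\bar y(T)$. We may suppose that $\|\bar v\|_\infty\le\varepsilon/2$ and $\|y^1\|_\infty\le\varepsilon$.

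The space derivatives of $\bar y$ at $x_0$ are continuous in time. So $\bar y$ is a regular free solution on $[t_0,T]$. Given a small $y^0$, apply $\bar v$ until time $t_0$. The resulting state is close to $\bar y(t_0)$ in $L^\infty$, and Theorem~\ref{series} steers it to $y^1$ with a small control.

If \eqref{K} fails, let $Q$ be the orthogonal projection of $\R^n$ onto $E^\perp\ne\{0\}$. We have $QB=0$, and $Qf$ vanishes on $E$. Every solution therefore satisfies $|(\partial_t-\Delta)Qy|\le C|Qy|$. By (F1), a state $y^1$ reached from $0$ satisfies $Qy^1=0$, and it can only be reached from data with $Qy^0=0$.
\end{proof}

\begin{example}[Lotka--Volterra systems]\label{LV}
Let $f_j(y)=y_j(a_j+\sum_kc_{jk}y_k)$, let $D$ be arbitrary, and let $\Ran B$ be spanned by some of the $e_i$. Draw an arrow $k\to j$ when $c_{jk}\ne0$. We have
\[
f'(p)e_k=\Bigl(a_k+\sum_lc_{kl}p_l\Bigr)e_k+\sum_jc_{jk}p_je_j.
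\]
By \eqref{R1}, $U$ contains every $e_j$ which is controlled or is reached by a path from a controlled species. The span of these vectors is invariant under $D$ and all the $f'(p)$. It therefore equals $U$, and \eqref{H} holds. Generic free trajectories are locally exactly controllable if and only if every species is controlled or so reached, whatever the values of the coefficients.
\end{example}

\begin{example}[A single chemical reaction]\label{chem}
Let $f(y)=r(y)\gamma$, with $r$ scalar and $\gamma\in\R^n$. Let $D$ be arbitrary, let $\Ran B=\Span(e_1,\dots,e_m)$, and suppose that $r$ depends on at least one controlled species. Then $U=\Ran B+\R\gamma$, and \eqref{H} holds. We have $K_0(U)=U$, and $K_\mu(U)=\sum_lD^lU$ for $\mu\ne0$.

With the Dirichlet condition, generic free trajectories are locally exactly controllable if and only if $\gamma_{m+1},\dots,\gamma_n$ are nonzero and $d_{m+1},\dots,d_n$ are distinct. With the Neumann condition and under these same assumptions, the only constraint is the mass balance $\int_\Omega(y^0-\bar y(0))\in U$. This is a counterpart, for generic trajectories, of the results of \cite{LB} on constant states.
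\end{example}

\begin{example}[An obstruction when \eqref{H} fails]\label{counter}
Take the Neumann condition, $D=\mathrm{diag}(1,2,1,1)$, $B=e_1+e_2$ and
\[
f=(0,0,hg,g),\qquad h=y_2-y_1,\quad g=2y_2-y_1.
\]
Both vectors $f''(e_i,(d_i+D)^{-1}B)$, $i=1,2$, vanish, and $U=\Ran B$. Since $f''(e_1,B)=-e_3$, hypothesis \eqref{H} fails, and any enlargement of $U$ which satisfies it contains $e_3$.

For every control we have $\partial_th=\Delta g$, so the mean $\bar h$ of $h$ is constant. The $H^{-1}$ identity underlying the duality estimates of Pierre and Schmitt \cite{PS} shows that
\[
\int_\Omega y_3-\bar h\int_\Omega y_4+\tfrac12\bigl\langle(-\Delta)^{-1}(h-\bar h),\,h-\bar h\bigr\rangle
\]
is conserved: its derivative is $\int hg-\bar h\int g-\int(h-\bar h)g=0$. Hence $\bar y(0)+\epsilon e_3$, $\epsilon\ne0$, can never be steered to $\bar y(T)$. So one cannot remove \eqref{H} from Theorem~\ref{A} by enlarging $U$ until it holds.
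\end{example}

\end{document}
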